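\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\im}{\mathrm{i}}
\newcommand{\Zw}{Z^R_w}
\newcommand{\Zd}{Z^R_{\mathrm{diff}}}
\newcommand{\tod}{\xrightarrow{\mathcal{D}}}

\begin{document}

\title[Asymptotic Normality of Robust Edge-count Tests]{A Short Proof of Asymptotic Normality for Graph-based Two-Sample Tests Using Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust edge-count tests compare two samples through the weighted edges of a similarity graph. Their large-sample calibration rests on a theorem of Bai and Chu, by which two standardized edge counts are asymptotically normal under the permutation null distribution. We give a short, self-contained proof that computes only first and second moments. Once the weights are centered, one identity replaces the permuted labels by independent ones, and one Taylor expansion gives the normal limit. The argument yields joint convergence for arbitrary non-negative weights and needs only two of the four original conditions.
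\end{abstract}

\maketitle

\section{Introduction}

We consider the problem of deciding whether two independent samples
$$\{\mathbf{X}_1,\dots,\mathbf{X}_{n_1}\}\quad\text{and}\quad\{\mathbf{Y}_1,\dots,\mathbf{Y}_{n_2}\}$$
come from the same distribution. A graph-based test joins similar observations by edges and examines how many edges stay inside each sample. The idea goes back to Friedman and Rafsky \cite{FR}, and statistics suited to scale alternatives and unequal sample sizes were developed in \cite{CF,CCS,CC}. Bai and Chu \cite{BC} put weights on the edges to limit the influence of hubs. Their main theorem \cite[Theorem 3]{BC} states that the two resulting statistics, $\Zw$ and $\Zd$, are asymptotically standard normal under the permutation null distribution.

Limits of this kind have been approached in several ways. For example, \cite{PMS} used the method of moments, while \cite{CF,CCS,CC,BC} applied Stein's method to independent labels and then conditioned on the sample size. Zhu and Chen \cite{ZC} refined the second approach to cover dense unweighted graphs, and Zhou and Chen \cite{ZhouC} treated rank weights. Recently, \cite{Athreya} characterized asymptotic normality of the unweighted within-sample edge count for independent labels. An older approach, due to H\'ajek \cite{Hajek}, compares a permutation statistic in mean square with a function of independent variables. It was extended to double-indexed statistics by Jogdeo \cite{Jogdeo} and by Shapiro and Hubert \cite{SH}. Filmus and Mossel \cite{FM} proved a general comparison between permuted and independent binary labels for low-degree harmonic polynomials.

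We follow the older approach and show that, for the robust edge-count statistics, each step can be carried out from scratch in a few lines. Section \ref{sec:framework} recalls the statistics and compares our argument with earlier ones. Section \ref{sec:centered} puts the statistics in centered form, Section \ref{sec:asymptotic} states the limit theorem, and Section \ref{sec:discussion} comments on its scope. Complete proofs are in Appendices \ref{app:center} and \ref{app:main}.

\section{Graph-based Testing Framework}\label{sec:framework}

\subsection{Background}

Let $G$ be a simple graph on the $N=n_1+n_2\ge4$ pooled observations, with edge weights $w_{ij}=w_{ji}\ge0$ that are not all zero. Set $w_{ij}=0$ when $(i,j)\notin G$. In \cite{BC} the weights are functions of the node degrees $d_i$, and the recommended choice is $w_{ij}=1/\max(d_i,d_j)$. We assume no particular form.

Let $x_i=1$ if observation $i$ is assigned to the first sample and $x_i=0$ otherwise. Under the permutation null distribution the graph and weights are fixed, and $x$ is uniform among the binary vectors with $n_1$ ones. The weighted within-sample edge counts are
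$$R_1^w=\sum_{i<j}w_{ij}x_ix_j,\qquad R_2^w=\sum_{i<j}w_{ij}(1-x_i)(1-x_j).$$
Put $p=(n_1-1)/(N-2)$ and $q=1-p$. Standardizing $qR_1^w+pR_2^w$ and $R_1^w-R_2^w$ to mean zero and variance one gives $\Zw$ and $\Zd$, respectively. The generalized statistic $S_R$ is the squared Mahalanobis distance of $(R_1^w,R_2^w)$ from its mean, and the max-type statistic is $M_R=\max(\Zw,|\Zd|)$.

\subsection{Limitations of current proofs}

The proof in \cite{BC} computes the means, variances and covariance of the edge counts under both permuted and independent labels. It then adds the random sample size as a third statistic and applies a local dependence bound of Chen and Shao \cite{CS}. This leaves eight sums over first and second neighborhoods to be estimated. The refinement in \cite{ZC} uses only first neighborhoods, but it must control the fluctuation of a sum of products of the summands, which brings in counts of four-cycles.

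These proofs return to the permutation distribution by conditioning on the sample size. That event has probability of order $N^{-1/2}$, so joint weak convergence alone does not determine the conditional limit. The comparison theorem of \cite{FM} would avoid this issue. However, its proof uses harmonic analysis, a Poincar\'e inequality and a martingale decomposition, and one would still need a central limit theorem for quadratic forms of the type in \cite{deJong}.

\subsection{Our Contribution}

We first note that the hub condition of \cite{BC} makes the total weight at every node negligible. The proof then has three steps.
\begin{enumerate}
\item We write $\Zd$ and $\Zw$ exactly as a linear and a quadratic form with centered coefficients.
\item We couple the permuted labels with independent ones. Because of the centering, the relative mean square error is at most a constant times the probability that one label changes, whatever the graph. This replaces both the conditioning and the variance formulas.
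\item We expand the characteristic function, averaging over only the one or two labels in each term. For an edge term the resulting coefficient is a constant, so second neighborhoods, four-cycles and fourth moments never appear.
\end{enumerate}
The only limit theorem we quote is L\'evy's continuity theorem.

The devices themselves are known. The centering is the U-centering of \cite{SR}, and a similar splitting of permutation statistics appears in \cite{BE}. The centered forms are harmonic polynomials in the sense of \cite{FM}. The coupling is H\'ajek's \cite{Hajek}, and Lemma \ref{le:couple} is an elementary degree-two counterpart of the comparison in \cite{FM}; see also the moment identity in \cite[Theorem 3.10]{FM}. The third step is Stein's method in Tikhomirov's characteristic function form \cite{Tikh}, and it is related to Fang's argument for monochromatic edges \cite{Fang}. What we add is the reduction of the theorem to these steps and a short direct proof of each.

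\section{Centered edge-count test statistics}\label{sec:centered}

Denote the weight at node $i$, its maximum, and the total weight by
$$s_i=\sum_{j\ne i}w_{ij},\qquad \Delta=\max_i s_i,\qquad T=\sum_{i<j}w_{ij}.$$
For $i\neq j$, define
$$a_i=s_i-\frac{2T}{N},\qquad c_{ij}=w_{ij}-\frac{s_i+s_j}{N-2}+\frac{2T}{(N-1)(N-2)}.$$
Write $\|a\|^2=\sum_ia_i^2$, $\|c\|^2=\sum_{i<j}c_{ij}^2$ and $S_1=\sum_{i<j}w_{ij}^2$. For $z\in\mathbb{R}^N$, let
$$L(z)=\sum_ia_iz_i,\qquad Q(z)=\sum_{i<j}c_{ij}z_iz_j.$$

\begin{lemma}\label{le:center}
The coefficients satisfy
\begin{gather}
\sum_ia_i=0,\qquad \sum_{j\ne i}c_{ij}=0\quad\text{for every }i,\label{eq:zero}\\
\max_i\sum_{j\ne i}|c_{ij}|\le5\Delta,\qquad \|c\|\ge\sqrt{S_1}-3\Delta.\label{eq:size}
\end{gather}
Under the permutation null distribution,
$$R_1^w-R_2^w-E(R_1^w-R_2^w)=L(x),\qquad qR_1^w+pR_2^w-E(qR_1^w+pR_2^w)=Q(x),$$
and these two variables are uncorrelated.
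\end{lemma}

Appendix \ref{app:center} contains the verification.

\section{Asymptotic null distribution}\label{sec:asymptotic}

We recall the notation of \cite{BC}. For edges $e,f\in G$:
\begin{itemize}
\item $A_e$ consists of the edges that have a node in common with $e$, including $e$, and $B_e=\bigcup_{f\in A_e}A_f$;
\item $W(A_e)$ and $W(B_e)$ are the total weights of these sets;
\item $S_2=\sum_{e\in G}w_eW(A_e)$ and $S_3=T^2$.
\end{itemize}
Thus $S_1+S_2=\sum_is_i^2$ and $S_1+S_2-\frac4NS_3=\|a\|^2$. The conditions of \cite[Theorem 3]{BC} are:
\begin{enumerate}
\item[(i)] $|G|=\mathcal{O}(N^\alpha)$ with $1\le\alpha<1.5$;
\item[(ii)] $S_1+S_2-\frac4NS_3$ has the same order as $S_1+S_2$;
\item[(iii)] $\sum_{e\in G}(w_e|A_e|)^2=o(S_1\sqrt N)$;
\item[(iv)] $\sum_{e\in G}w_eW(A_e)W(B_e)=o(S_1^{3/2})$.
\end{enumerate}
Condition (ii) is written with the symbol $\mathcal{O}$ in \cite{BC}; Remark \ref{rm:order} explains its meaning.

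\begin{theorem}\label{th:main}
Let $N\to\infty$ with $n_1/N\to\lambda\in(0,1)$. If \textup{(ii)} and \textup{(iv)} hold, then under the permutation null distribution
$$(\Zw,\Zd)\tod\mathcal{N}(\mathbf{0},\mathbf{I}_2).$$
More precisely, consider the conditions
$$\textup{(a)}\quad \Delta/\sqrt{S_1}\to0,\qquad\qquad \textup{(b)}\quad \max_i|a_i|/\|a\|\to0.$$
Condition \textup{(iv)} implies \textup{(a)}, and \textup{(ii)} and \textup{(iv)} together imply \textup{(b)}. Under \textup{(a)}, $\Zw\tod\mathcal{N}(0,1)$. Under \textup{(b)}, $\Zd\tod\mathcal{N}(0,1)$. Under both, the joint limit holds.
\end{theorem}

This contains \cite[Theorem 3]{BC}, and it is proved in Appendix \ref{app:main}.

The Mahalanobis distance is unchanged by invertible affine maps, and $\Zw$ and $\Zd$ are uncorrelated by Lemma \ref{le:center}. Hence $S_R=(\Zw)^2+(\Zd)^2$, and the joint limit gives the following, which contains \cite[Corollary 1]{BC}.

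\begin{corollary}
In the setting of Theorem \ref{th:main}, assume \textup{(ii)} and \textup{(iv)}, or only \textup{(a)} and \textup{(b)}. Then $S_R\tod\chi^2_2$, and $P(M_R\le t)\to\Phi(t)(2\Phi(t)-1)$ for $t\ge0$, where $\Phi$ is the standard normal distribution function.
\end{corollary}

For the recommended weights $w_{ij}=1/\max(d_i,d_j)$ we have $0\le s_i\le1$. Both tests therefore have these limits as soon as $S_1\to\infty$ and $\|a\|\to\infty$.

\begin{remark}\label{rm:order}
The symbol $\mathcal{O}$ in (ii) denotes a two-sided bound. This convention is explicit in \cite{ZC}, and the proof in \cite{BC} uses (ii) to keep $(S_1+S_2)/\|a\|^2$ bounded. An upper bound alone would hold for every graph, and the assertion about $\Zd$ would then be false. To see this, take the path $1,2,\dots,N$ with the recommended weights, all equal to $1/2$. Conditions (i), (iii) and (iv) hold, but $R_1^w-R_2^w=n_1-T-(x_1+x_N)/2$ takes only three values. The assertion about $\Zw$ does not use (ii).
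\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the limiting null distribution of the robust edge-count statistics from second moment calculations. The passage to independent labels is valid for every weighted graph on which the statistics are defined. The structure of the graph matters only for the normal limit, where it is enough that no node carries too much weight.

Conditions (i) and (iii) are not needed, so dense graphs are allowed. For instance, (a) holds for unit weights when all degrees are of the same order $k=o(N)$. We do not claim that (a) is necessary. For unit weights, the conditions of \cite{ZC} for $\Zw$ admit some graphs with larger hubs.

\appendix

\section{Proof of Lemma \ref{le:center}}\label{app:center}

The identities \eqref{eq:zero} follow from $\sum_is_i=2T$ and $\sum_{j\ne i}(s_i+s_j)=(N-2)s_i+2T$.

Since $2T\le N\Delta$, both fractions in the definition of $c_{ij}$ lie in $[0,2\Delta/(N-2)]$. Hence $|c_{ij}-w_{ij}|\le4\Delta/N$. The triangle inequality, applied in $\ell^1$ to one row and in $\ell^2$ to the fewer than $N^2/2$ pairs, gives \eqref{eq:size}.

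Expanding $R_2^w$ gives
$$R_1^w-R_2^w=\sum_is_ix_i-T,\qquad qR_1^w+pR_2^w=R_1^w-p\sum_is_ix_i+pT.$$
The sums $\sum_ix_i$ and $\sum_{i<j}x_ix_j$ are constant, and
$$\sum_{i<j}\frac{s_i+s_j}{N-2}\,x_ix_j=\frac{n_1-1}{N-2}\sum_is_ix_i=p\sum_is_ix_i.$$
So the two statistics differ from $L(x)$ and $Q(x)$ by constants. These constants are their means, because $EL(x)=EQ(x)=0$ by \eqref{eq:zero} and exchangeability.

Finally, $E(x_kx_ix_j)$ depends only on whether the pair $\{i,j\}$ contains $k$. By \eqref{eq:zero}, the $c_{ij}$ sum to zero over each of these two classes of pairs. Thus $E[x_kQ(x)]=0$ for every $k$, and $E[L(x)Q(x)]=0$. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]$. Let $x_i$ indicate that $u_i$ is among the $n_1$ smallest of them, and let $y_i$ indicate that $u_i\le\lambda$. Then $x$ has the permutation null distribution, the $y_i$ are independent Bernoulli$(\lambda)$ variables, and the pairs $(x_i,y_i)$ are exchangeable. The sets indicated by $x$ and $y$ are nested, so
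$$\varepsilon:=P(x_1\ne y_1)=\frac1N\,E\Big|n_1-\sum_iy_i\Big|\le\Big|\frac{n_1}{N}-\lambda\Big|+\frac1{\sqrt N}\longrightarrow0.$$

Put $v=\lambda(1-\lambda)$, $\xi_i=(y_i-\lambda)/\sqrt v$ and $\xi_I=\prod_{i\in I}\xi_i$ for $I\subseteq\{1,\dots,N\}$, with $\xi_\emptyset=1$. The variables $\xi_I$ are orthonormal. We use two lemmas, both proved below.

\begin{lemma}\label{le:couple}
We have $E[L(x)-L(y)]^2\le2\varepsilon\|a\|^2$ and $E[Q(x)-Q(y)]^2\le8\varepsilon\|c\|^2$.
\end{lemma}

\begin{lemma}\label{le:clt}
Let $F=\sum_Ib_I\xi_I$, where $I$ runs over the sets of size one or two and the real coefficients satisfy $\sum_Ib_I^2=1$. Put $\delta=\max_j\sum_{I\ni j}|b_I|$. Then, for all real $t$,
$$\big|Ee^{\im tF}-e^{-t^2/2}\big|\le\delta\,(t^2+|t|^3/v).$$
\end{lemma}

\emph{The conditions.} Every edge $e$ at node $i$ has $W(B_e)\ge W(A_e)\ge s_i$, and the weights of these edges add up to $s_i$. The sum in (iv) is therefore at least $\Delta^3$, so (iv) implies (a). Also $|a_i|\le\Delta$, while (ii) bounds $\|a\|^2$ below by a positive constant times $S_1$. So (ii) and (iv) imply (b).

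\emph{Passing to independent labels.} By \eqref{eq:zero}, adding the same constant to all coordinates changes neither $L$ nor $Q$. Under (a), \eqref{eq:size} gives $\|c\|>0$ for large $N$, and
$$Z_w^*:=\frac{Q(y)}{v\|c\|}=\frac{Q(\xi)}{\|c\|}$$
has $L^2$ norm one. By Lemma \ref{le:couple}, $Q(x)/(v\|c\|)-Z_w^*\to0$ in $L^2$, so the norm of $Q(x)/(v\|c\|)$ tends to one. Dividing that variable by its norm gives $\Zw$, by Lemma \ref{le:center}. Hence $\Zw$ is defined for large $N$, and $\Zw-Z_w^*\to0$ in $L^2$. Under (b), the same argument gives $\Zd-Z_{\mathrm{diff}}^*\to0$ in $L^2$, where
$$Z_{\mathrm{diff}}^*:=\frac{L(y)}{\sqrt v\,\|a\|}=\frac{L(\xi)}{\|a\|}.$$

\emph{The normal limit.} Fix $\theta_1,\theta_2$ with $\theta_1^2+\theta_2^2=1$. Lemma \ref{le:clt} applies to $F=\theta_1Z_w^*+\theta_2Z_{\mathrm{diff}}^*$. Under (a) and (b), \eqref{eq:size} gives, for large $N$,
$$\delta\le|\theta_1|\,\frac{5\Delta}{\sqrt{S_1}-3\Delta}+|\theta_2|\,\frac{\max_i|a_i|}{\|a\|}\longrightarrow0.$$
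By L\'evy's continuity theorem, $(Z_w^*,Z_{\mathrm{diff}}^*)\tod\mathcal{N}(\mathbf{0},\mathbf{I}_2)$, and hence $(\Zw,\Zd)$ has the same limit. Taking $F=Z_w^*$ requires only (a), and taking $F=Z_{\mathrm{diff}}^*$ requires only (b). \qed

\subsection{Proof of Lemma \ref{le:couple}}

Fix a pair $e=\{i,j\}$. By \eqref{eq:zero}, the coefficients $c_f$ of the pairs $f$ sharing exactly one node with $e$ sum to $-2c_e$. All the coefficients sum to zero, so those of the pairs disjoint from $e$ sum to $c_e$. With $h_{ij}=x_ix_j-y_iy_j$, exchangeability therefore gives
$$E\Big(\sum_{i<j}c_{ij}h_{ij}\Big)^2=\|c\|^2\,\big(Eh_{12}^2-2Eh_{12}h_{13}+Eh_{12}h_{34}\big).$$
By the Cauchy--Schwarz inequality, the bracket is at most $4Eh_{12}^2\le8\varepsilon$. In the same way, with $h_i=x_i-y_i$ and $\sum_{j\ne i}a_j=-a_i$,
$$E\Big(\sum_ia_ih_i\Big)^2=\|a\|^2\,\big(Eh_1^2-Eh_1h_2\big),$$
and this bracket is at most $2Eh_1^2=2\varepsilon$. \qed

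\subsection{Proof of Lemma \ref{le:clt}}

For each $I$ of size one or two, set
$$H_I=\sum_{J:\,J\cap I\ne\emptyset}b_J\xi_J,\qquad D_I=\sum_{J:\,J\supseteq I}b_J\xi_{J\setminus I}.$$
By orthonormality, $ED_I^2\le EH_I^2=\sum_{J\cap I\ne\emptyset}b_J^2$.

The variable $F-H_I$ does not involve the labels in $I$. Averaging over those labels, with the others fixed, sends $\xi_I$ to $0$ and $\xi_IH_I$ to $D_I$. Therefore
$$E\big[\xi_I(1+\im tH_I)\,e^{\im t(F-H_I)}\big]=\im t\,E\big[D_I\,e^{\im t(F-H_I)}\big].$$
On the left, replacing $1+\im tH_I$ by $e^{\im tH_I}$ costs at most $t^2EH_I^2/(2v)$, since $|\xi_I|\le1/v$. On the right, replacing $F-H_I$ by $F$ costs at most $t^2E|D_IH_I|\le t^2EH_I^2$. As $v\le1/4$, we obtain
\begin{equation}\label{eq:parts}
\big|E[\xi_Ie^{\im tF}]-\im t\,E[D_Ie^{\im tF}]\big|\le\frac{t^2}{v}\,EH_I^2.
\end{equation}

We now sum over $I$ with coefficients $b_I$. Each $J$ has at most two elements, so the errors are controlled by
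\begin{equation}\label{eq:error}
\sum_I|b_I|\,EH_I^2=\sum_Jb_J^2\sum_{I:\,I\cap J\ne\emptyset}|b_I|\le2\delta.
\end{equation}
For a pair $I$ we have $D_I=b_I$, and for a singleton we have $D_{\{j\}}=b_j+\sum_{k\ne j}b_{jk}\xi_k$. Thus $\sum_Ib_ID_I=1+\Lambda$, where $\Lambda=\sum_k\xi_k\sum_{j\ne k}b_jb_{jk}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cross}
E\Lambda^2=\sum_k\Big(\sum_{j\ne k}b_jb_{jk}\Big)^2\le\delta\sum_k\sum_{j\ne k}b_j^2\,|b_{jk}|\le\delta^2.
\end{equation}

Let $\varphi(t)=Ee^{\im tF}$, so that $\varphi'(t)=\im\sum_Ib_IE[\xi_Ie^{\im tF}]$. Combining \eqref{eq:parts}, \eqref{eq:error} and \eqref{eq:cross} gives
$$|\varphi'(t)+t\varphi(t)|\le\delta\,(|t|+2t^2/v).$$
Since $\varphi(0)=1$,
$$\varphi(t)-e^{-t^2/2}=\int_0^te^{(\tau^2-t^2)/2}\,\big(\varphi'(\tau)+\tau\varphi(\tau)\big)\,d\tau.$$
The exponential factor is at most one, and the stated bound follows. \qed

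\end{document}
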